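# A SHORT PROOF FOR THE RECURSIVE APPROXIMATION OF THE max FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb{R}^2\to\mathbb{R}$ be a convex function such that $tf(t^{-1}x)$ tends to $\max\{x_1,x_2\}$ as $t\downarrow0$. Birbil, Fang, Frenk and Zhang compose $f$ recursively to approximate the $k$ dimensional max function. We derive the convergence of their scheme and its error bound from one two-sided inequality and one induction. The approximation minus the max function is at most $t\lceil\log_2k\rceil f(0)$, and this value is attained. For $f(0)\ge0$ this implies their bound, which can fail for $f(0)<0$.

*Key words and phrases.* smoothing methods, max function, recursive approximation, perspective function.

**Contents.** 1. Introduction. 2. Preliminary Results on Scaled Convex Functions. 3. Recursive Smoothing. 4. Examples. 5. Conclusion. References.

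## 1. Introduction

Min-max problems and complementarity problems are often solved by replacing the max function with a differentiable approximation. A standard device is to rescale a fixed convex function [1, 2]. Birbil, Fang, Frenk and Zhang [3] showed that a choice made for two variables can serve in every dimension: one splits the variables into two halves, treats each half recursively, and combines the two values. Their main result (Lemmas 4 and 5 of [3]) is that this scheme converges and that its error in dimension $k\ge2$ is at most
$$t(\log_2(k-1)+1)f(0), \tag{1.1}$$
where $f$ is the two dimensional function and $t>0$ is the smoothing parameter. It rests on an inequality of Ben-Tal and Teboulle [2], which is proved again as Theorem 1 of [3].

The proof in [3] obtains locally uniform convergence from the continuity of convex functions and Dini's theorem. It then runs three inductions. The first shows that the composed function is convex, the second identifies its limit, and the third estimates its value at the origin. We know of no other proof of the full result.

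The purpose of this note is to give a simpler one. We complement the inequality of Ben-Tal and Teboulle with a lower estimate, which follows from it by midpoint convexity. The resulting two-sided inequality gives the limit and the error bound in the same induction step. We need no compactness argument, no continuity theorem, and no convexity of the composed function. We also obtain the exact constant, and this shows that (1.1) needs the condition $f(0)\ge0$, left unstated in [3], unless $k-1$ is a power of two.

The ingredients are classical. Relation (2.1) below is the subadditivity of the perspective function; see [6] and [4, Proposition 2.3]. Turning an upper bound for a convex function into a lower bound through a midpoint is familiar from the usual proof that convex functions are continuous. Errors are accumulated level by level in [3], and also by Mensch and Blondel [5, Proposition 2] for smoothed dynamic programs. The latter work uses a uniform two-sided bound at each node, which need not exist here (Example 2). Our contribution is the short route that these ingredients provide.

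Section 2 proves the two-sided inequality and Section 3 applies it. Section 4 contains examples that show the role of the assumptions.

As for notation, vectors are compared component-wise, and $\max(x)$ is the largest component of $x$. For a function $g:\mathbb{R}^n\to\mathbb{R}$ and $t>0$ we write $g(x;t):=tg(t^{-1}x)$.

## 2. Preliminary Results on Scaled Convex Functions

Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex. For $u,v\in\mathbb{R}^n$ and $s,t>0$, the definition of convexity at the points $s^{-1}u$ and $t^{-1}v$, with weights $s/(s+t)$ and $t/(s+t)$, reads
$$f(u+v;s+t)\le f(u;s)+f(v;t). \tag{2.1}$$
The next result uses this relation twice. Its existence statement and its right inequality form Theorem 1 of [3], and that part of the argument is a condensed form of the one given there. Its left inequality takes the place of Dini's theorem.

**Theorem 1.** *If $f:\mathbb{R}^n\to\mathbb{R}$ is convex, then $F(z):=\lim_{t\downarrow0}f(z;t)$ exists in $(-\infty,\infty]$ for every $z$. Moreover, for all $y,z\in\mathbb{R}^n$ and $t>0$,*
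$$f(y;2t)-F(y-z)-tf(0)\ \le\ f(z;t)\ \le\ F(z)+tf(0). \tag{2.2}$$

*Proof.* For $0<s<t$, relation (2.1) gives $f(z;t)\le f(z;s)+(t-s)f(0)$. With $L:=\liminf_{s\downarrow0}f(z;s)$, it follows that $f(z;t)\le L+tf(0)$. Hence $L>-\infty$ and $\limsup_{t\downarrow0}f(z;t)\le L$. This proves the existence of the limit and the right inequality. The left inequality now follows from
$$f(y;2t)\le f(z;t)+f(y-z;t)\le f(z;t)+F(y-z)+tf(0).\qquad\square$$

## 3. Recursive Smoothing

From now on $f$ has two arguments. The functions $f_{i,j}$ of [3] depend only on the number $k=j-i+1$ of their variables, so one index is enough.

**Definition 1.** *For $x\in\mathbb{R}^k$ with $k\ge2$, let $m:=\lceil k/2\rceil$, and let $x^{(1)}$ and $x^{(2)}$ consist of the first $m$ and the last $m$ components of $x$. Given $f:\mathbb{R}^2\to\mathbb{R}$, define $f_k:\mathbb{R}^k\to\mathbb{R}$ by*
$$f_1(x):=x,\qquad f_k(x):=f\big(f_m(x^{(1)}),f_m(x^{(2)})\big).$$

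As in [3], the two halves share the middle component when $k$ is odd. Rescaling gives
$$f_k(x;t)=f(z_t;t),\qquad\text{where } z_t:=\big(f_m(x^{(1)};t),f_m(x^{(2)};t)\big). \tag{3.1}$$
Put $d_k:=\lceil\log_2k\rceil$. For every integer $d\ge1$ we have $k\le2^d$ if and only if $m\le2^{d-1}$. Hence $d_1=0$, and $d_k=d_m+1$ for $k\ge2$.

We can now prove the main result.

**Theorem 2.** *Let $f:\mathbb{R}^2\to\mathbb{R}$ be convex, with $\lim_{t\downarrow0}f(y;t)=\max(y)$ for all $y\in\mathbb{R}^2$. Then for every $k\ge1$ and $x\in\mathbb{R}^k$ the following hold:*

1. $\lim_{t\downarrow0}f_k(x;t)=\max(x)$.
2. $f_k(x;t)-\max(x)\le t\lceil\log_2k\rceil f(0)$ *for all $t>0$.*
3. *If $f\ge\max$ on $\mathbb{R}^2$, then $f_k(x;t)\ge\max(x)$ for all $t>0$.*

*Proof.* We use induction on $k$, the case $k=1$ being trivial. For $k\ge2$ put $y:=(\max(x^{(1)}),\max(x^{(2)}))$, so that $\max(y)=\max(x)$. By (2.2) and (3.1),
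$$f(y;2t)-\max(y-z_t)-tf(0)\ \le\ f_k(x;t)\ \le\ \max(z_t)+tf(0). \tag{3.2}$$
By induction $z_t\to y$ as $t\downarrow0$. Thus both ends of (3.2) tend to $\max(y)$, which proves (1). By induction also $\max(z_t)\le\max(y)+td_mf(0)$, so the right inequality proves (2). Finally, if $f\ge\max$, then $z_t\ge y$ by induction, and $f(z_t;t)\ge\max(z_t)\ge\max(y)$. This proves (3). $\square$

For $k\ge2$ the integer $2^{d_k-1}$ is smaller than $k$, and so
$$d_k\le\log_2(k-1)+1, \tag{3.3}$$
with equality exactly when $k-1\in\{1,2,4,\dots\}$. The bound (1.1) therefore follows when $f(0)\ge0$, and this completes the proof of the result of [3].

The rest of this section contains complements that the proof does not use. The first shows that the constant cannot be improved for any admissible $f$.

**Proposition 1.** *Under the assumptions of Theorem 2, equality holds in part (2) whenever all components of $x$ are equal. Consequently, for $k\ge2$, the error $f_k(x;t)-\max(x)$ is bounded by (1.1) for all $x$ and $t>0$ if and only if $f(0)\ge0$ or $k-1\in\{1,2,4,\dots\}$.*

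*Proof.* For real $a$, Theorem 1 gives $f(a,a)\le a+f(0)$ and $f(-a,-a)\le-a+f(0)$. By convexity the two left sides add up to at least $2f(0)$, so both inequalities are equalities. Iterating $f(a,a)=a+f(0)$ yields $f_k(a,\dots,a)=a+d_kf(0)$, and rescaling proves the first claim. The second follows from (3.3) and its equality case. $\square$

Lemmas 4 and 5 of [3] are worded for a nondecreasing convex $f$ with a finite limit $F$, although the proof of Lemma 5 uses the value $F(1,1)=1$ of the max function. Our induction covers this wider setting too. Let $F_k$ denote the function built from $F$ by Definition 1.

**Proposition 2.** *Let $f:\mathbb{R}^2\to\mathbb{R}$ be nondecreasing and convex, with $F$ finite everywhere. Put $\beta:=F(1,1)$ and $\sigma_k:=1+\beta+\dots+\beta^{d_k-1}$, with $\sigma_1:=0$. Then for every $k\ge1$ and $x\in\mathbb{R}^k$ the following hold:*

1. $\lim_{t\downarrow0}f_k(x;t)=F_k(x)$.
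2. *If $f(0)\ge0$, then $f_k(x;t)-F_k(x)\le t\sigma_kf(0)$ for all $t>0$. If also $\beta\le1$ and $k\ge2$, this is at most (1.1).*
3. *If $f\ge F$, then $f_k(x;t)\ge F_k(x)$ for all $t>0$.*

*Proof.* By its definition $F$ is nondecreasing and positively homogeneous, with $F(0)=0$, so $\beta\ge0$. Letting $s=t\downarrow0$ in (2.1) shows that $F$ is subadditive. Hence
$$F(u)-F(v)\le F(u-v)\le\beta a\qquad\text{whenever } a\ge0\text{ and }u-v\le(a,a).$$
In particular $F$ is Lipschitz continuous.

The case $k=1$ is trivial. For $k\ge2$ take $y:=(F_m(x^{(1)}),F_m(x^{(2)}))$, so that $F(y)=F_k(x)$. Relation (3.2) holds with $F$ in place of max. By induction $z_t\to y$, so both of its ends tend to $F(y)$, which proves (1). If $f(0)\ge0$, induction gives $F(z_t)\le F(y)+\beta t\sigma_mf(0)$. Since $\sigma_k=1+\beta\sigma_m$, and $\sigma_k\le d_k$ for $\beta\le1$, we obtain (2). If $f\ge F$, then $z_t\ge y$ by induction, and $f(z_t;t)\ge F(z_t)\ge F(y)$. $\square$

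Finally, we recall why the scheme is useful for smoothing. A nondecreasing convex function of nondecreasing convex functions is again nondecreasing and convex, so $f_k$ inherits these two properties from $f$. It inherits differentiability by the chain rule. For $k\ge2$, evaluating it takes $2^{d_k}-1\le2k-3$ evaluations of $f$.

## 4. Examples

The first example is the function used for the computations in [3].

**Example 1.** *Consider the Chen-Harker-Kanzow-Smale function*
$$f(x)=\tfrac12\Big(x_1+x_2+\sqrt{(x_1-x_2)^2+1}\Big).$$

Here $F=\max$, $f\ge\max$ and $f(0)=\frac12$. Theorem 2 and Proposition 1 give
$$0\le f_k(x;t)-\max(x)\le\tfrac t2\lceil\log_2k\rceil,$$
with equality on the right at $x=0$.

The function $f-1$ is also smooth, nondecreasing and convex, with the same limit $F$. For $k=4$ its error at the origin is $-t$, while (1.1) equals $-\frac t2(\log_23+1)<-t$. Thus (1.1) can fail when $f(0)<0$.

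**Example 2.** *Let $f(x)=x_2+h(x_1-x_2)$, where $h(r)=r$ for $r\ge0$ and $h(r)=-\log(1-r)$ for $r\le0$.*

The derivative of $h$ is continuous and nondecreasing, with values in $(0,1]$. Hence $f$ is differentiable, nondecreasing and convex, and $F=\max$. For $x_1\le x_2$ we have
$$f(x;t)-\max(x)=-t\log\big(1+t^{-1}(x_2-x_1)\big),$$
which is unbounded below in $x$. So part (1) of Theorem 2 cannot in general be derived from a uniform lower bound. The left inequality in (2.2) handles this case with no extra work.

**Example 3.** *Let $f=\beta\max+\,c$ with $\beta>0$ and $c\ge0$.*

Then $F=\beta\max$ and $f_k(x;t)-F_k(x)=t\sigma_kc$, so the first bound in part (2) of Proposition 2 is attained. For $\beta=2$, $c=1$ and $k=4$ the error is $3t$, which exceeds (1.1). Thus the condition $\beta\le1$ cannot be dropped from the comparison with (1.1).

## 5. Conclusion

For a convex function of two variables whose rescalings tend to the max function, the convergence and the error bound of the recursive approximation both follow from the single estimate (3.2). That estimate comes from two applications of the definition of convexity. The bound it gives, $t\lceil\log_2k\rceil f(0)$, is exact, and it implies the bound (1.1) of [3] in every case in which the latter is true for the max function.
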